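# On the Number of Constraints in Quadratic Relaxation Schemes for Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Fukushima relaxed $m$ complementarity conditions by $2m$ quadratic inequalities, in place of the $3m$ used by Scholtes. We study how much further this number can be reduced. We allow arbitrary quadratic equations and inequalities with $N$ auxiliary variables. The relaxed set must contain the complementary pairs in the unit cube and have complementarity residual at most $\varepsilon$. For fixed $m$ and a fixed number $k\ge3$ of constraints, we prove that the least possible value of $N+1$ lies, up to constant factors, between $(\log 1/\varepsilon)^{m/(k+1)-3}$ and $(\log 1/\varepsilon)^{\lceil m/(k-2)\rceil}$. Thus three constraints suffice if $N$ may grow. If $N$ must stay bounded as $\varepsilon\to0$, then $m+3$ constraints suffice and at least $m/2$ are necessary, however large the bound is. Finally, we consider quadratic schemes that have no auxiliary variables, contain the whole complementarity set, and depend analytically on the parameter. With fewer than $2m$ constraints, the Hessian eigenvalue test of Lin and Fukushima fails at some nondegenerate strict local minimizers, at which their own scheme passes it. In this sense their count is optimal.

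**Key Words.** mathematical program with complementarity constraints, relaxation scheme, quadratic constraints, extended formulation, B-stationarity, real closed field.

**AMS subject classifications.** 90C30, 90C33, 14P10.

## 1 Introduction

A mathematical program with complementarity constraints has the form

$$
\begin{array}{ll}
\min & f(z)\\
\text{s.t.} & g(z)\le0,\quad h(z)=0,\\
& (G(z),H(z))\in\mathcal C,
\end{array}\tag{1.1}
$$

where the data are twice continuously differentiable and

$$\mathcal C=\{(x,y)\in\mathbb R^m\times\mathbb R^m:\ x\ge0,\ y\ge0,\ x^Ty=0\}.$$

Since the usual constraint qualifications fail for (1.1), it is often solved by replacing $\mathcal C$ with a slightly larger set. Scholtes [19] used $3m$ inequalities for this purpose. Lin and Fukushima [16] found that the $2m$ inequalities

$$x_iy_i\le\varepsilon^2,\qquad (x_i+\varepsilon)(y_i+\varepsilon)\ge\varepsilon^2,\qquad i=1,\dots,m,\tag{1.2}$$

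give the same convergence properties. They also gave an *eigenvalue test* [16, Theorem 3.5]. Under the MPEC linear independence constraint qualification (MPEC-LICQ), a limit of stationary points of the relaxed problems is B-stationary if the smallest eigenvalues of the Hessians of the Lagrangians stay bounded below. Later work weakened the constraint qualification for C-stationarity and treated inexact solutions [14, 15].

In this paper, we take up the question raised by the step from $3m$ to $2m$: how few quadratic constraints can a relaxation have? Consider a system

$$q_j(x,y,w)\le0\quad\text{or}\quad q_j(x,y,w)=0,\qquad j=1,\dots,k,\tag{1.3}$$

where the $q_j$ are polynomials of degree at most two and $w\in\mathbb R^N$ is a vector of *auxiliary variables*. Linear constraints are counted like the others. We call (1.3) an *$\varepsilon$-relaxation* if the projection $S$ of its solution set onto the variables $(x,y)$ satisfies

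$$\mathcal C\cap[0,1]^{2m}\ \subseteq\ S\ \subseteq\ \{(x,y):\ |\min(x_i,y_i)|\le\varepsilon,\ i=1,\dots,m\}.\tag{1.4}$$

The system (1.2) is an $\varepsilon$-relaxation with $k=2m$ and $N=0$. Let $N(m,k,\varepsilon)$ be the least number of auxiliary variables in an $\varepsilon$-relaxation with at most $k$ constraints. Throughout, $0<\varepsilon\le1/8$. We prove the following.

(I) For $k\ge3$, there are positive constants $c$ and $C$, depending only on $m$ and $k$, such that

$$c\,(\log 1/\varepsilon)^{\frac{m}{k+1}-3}\ \le\ 1+N(m,k,\varepsilon)\ \le\ C\,(\log 1/\varepsilon)^{\lceil\frac{m}{k-2}\rceil}.\tag{1.5}$$

Both exponents are $(1+o(1))\,m/k$ when $k\to\infty$ and $k/m\to0$.

(II) The least $k$ for which $N(m,k,\varepsilon)$ stays bounded as $\varepsilon\to0$ lies between $m/2$ and $m+3$.

(III) Suppose that a family of quadratic systems without auxiliary variables depends analytically on $\varepsilon$, contains $\mathcal C$, and converges to $\mathcal C$. If $k<2m$, then the eigenvalue test fails at some nondegenerate strict local minimizers that satisfy the MPEC-LICQ. The scheme (1.2) passes the test at these points.

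The closest earlier results come from real algebraic geometry. Without auxiliary variables, an exact description of an orthant in $\mathbb R^m$ needs $m$ polynomial inequalities; see Grötschel and Henk [13], Averkov and Bröcker [2], and the theory of fans in [1]. These arguments do not apply to projections. With auxiliary variables, one can count connected components. The section of $S$ by the equations $x_i+y_i=1$ has at least $2^m$ components, so the bounds of Barvinok [5] and Basu and Zell [6] give $k\log(N+2m)=\Omega(m)$. This estimate does not involve $\varepsilon$ and is void for large $N$. We know of no earlier bound that is linear in $m$ for every fixed $N$. The logarithmic dependence in (1.5) recalls the lifted polyhedral approximations of Ben-Tal and Nemirovski [7], but here the constraints may be nonconvex and are few in number.

Our lower bounds combine the sign changes used in the theory of fans with the parametrization of critical points by $k$ multipliers that underlies the algorithms of Barvinok [4] and Grigoriev and Pasechnik [12]. Our constructions use the ellipsoids of Dikin [10] and a disjunctive representation in the manner of Balas [3]. That three quadrics can have many components is known from [9].

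Section 2 constructs schemes with few constraints. Section 3 proves the sign change theorem, and Section 4 derives the lower bounds in (I) and (II) from it. Section 5 proves (III).

## 2 Some Schemes with Few Constraints

We first show that $r+2$ quadratic inequalities can multiply a vector of any length by $r$ scalars. All norms without a subscript are Euclidean.

**Lemma 2.1** *For $t_0\in\mathbb R$, $t\in\mathbb R^r$ and $a,b_1,\dots,b_r\in\mathbb R^n$, put*

$$p_0=t_0^2-\|a\|^2,\qquad p_i=a^Tb_i-t_0t_i\ \ (1\le i\le r),\qquad p_{r+1}=\|t\|^2-\sum_{i=1}^r\|b_i\|^2,$$

*and $\pi=p_1+\dots+p_r$. Then the $r+2$ inequalities*

$$p_i\ge0\ \ (1\le i\le r),\qquad 2p_0-p_{r+1}\ge2\pi,\qquad 2p_{r+1}-p_0\ge2\pi\tag{2.1}$$

*imply $\|a\|=|t_0|$ and $t_0b_i=t_ia$ for all $i$. Conversely, (2.1) holds if $\|a\|=|t_0|$, $b_i=l_ia$ and $t_i=l_it_0$ for some numbers $l_i$.*

*Proof:* From (2.1) we have $p_0\ge2\pi\ge0$ and $p_{r+1}\ge2\pi$. Hence

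$$\Big|2t_0\sum_{i=1}^r t_ip_i\Big|\le\pi(t_0^2+\|t\|^2)\le\tfrac12(t_0^2p_{r+1}+\|t\|^2p_0).$$

Expanding the squares, we obtain

$$\sum_{i=1}^r\|t_0b_i-t_ia\|^2=-t_0^2p_{r+1}-2t_0\sum_{i=1}^r t_ip_i-\|t\|^2p_0\le-\tfrac12(t_0^2p_{r+1}+\|t\|^2p_0)\le0 .$$

Thus $t_0b_i=t_ia$ and $t_0^2p_{r+1}=0$. If $t_0\ne0$, then $p_{r+1}=0$, and the last inequality of (2.1) gives $p_0=0$. If $t_0=0$, then $p_0\ge0$ gives $a=0$. Under the hypotheses of the converse, all the $p_i$ vanish. □

**Lemma 2.2** *Let a vector $u$ be divided into blocks $u^{il}$, where $1\le i\le r$ and $1\le l\le n_i$. Let $U$ be the set of $(t_0,u)$ such that $\|u\|\le|t_0|$ and, for each $i$, at most one block $u^{il}$ is nonzero. Then $U$ is the projection of a set defined by $r+2$ quadratic inequalities in at most $(r+1)(\dim u+2)$ variables.*

*Proof:* Use (2.1) with $a=(u_0,u)$, where $u_0$ is a new scalar variable. In the vector $b_i$, substitute $l\,u^{il}$ for the block in position $(i,l)$, for every $l$. The other entries of $b_i$ remain free variables.

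By Lemma 2.1, a solution satisfies $\|u\|\le|t_0|$ and $(t_0l-t_i)u^{il}=0$. Therefore $(t_0,u)\in U$. Conversely, let $(t_0,u)\in U$, and choose $l_i$ so that $u^{il}=0$ for $l\ne l_i$. Choose $u_0$ with $\|a\|=|t_0|$, and put $b_i=l_ia$ and $t_i=l_it_0$. This agrees with the substitution and satisfies (2.1). □

Suppose that a set $S$ satisfying (1.4) is an affine image of a set defined by $k$ quadratic inequalities in an affine space. The affine map is onto, because $\mathcal C\cap[0,1]^{2m}$ affinely spans $\mathbb R^{2m}$. We may therefore take $(x,y)$ as part of a coordinate system on that space, and we obtain a system (1.3) with $k$ constraints. The linear equations in the next two proofs are eliminated in this way.

**Theorem 2.1** *Let $1\le r\le m$ and $M=\lceil m/r\rceil$. There is an $\varepsilon$-relaxation with $r+2$ inequality constraints and at most*

$$(r+1)\Big\{2+r(M+1)\big(2+4\sqrt m\,\ln(1+1/\varepsilon)\big)^M\Big\}$$

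*auxiliary variables.*

*Proof:* Divide $\{1,\dots,m\}$ into groups $B_1,\dots,B_r$ of size at most $M$. Put $\mu=m^{-1/2}$, and let $\Lambda$ be the set of numbers $\varepsilon(1+\mu)^n$, $n=0,1,\dots$, that do not exceed $1+\varepsilon$. Since $\ln(1+\mu)\ge\mu/2$,

$$|\Lambda|\le1+2\sqrt m\,\ln(1+1/\varepsilon).$$

A *label* $l$ of the group $B_i$ assigns to each $j\in B_i$ a *side*, either $x$ or $y$, and a number $c_{lj}\in\Lambda$. Each group has at most $(2|\Lambda|)^M$ labels, which we number consecutively. Apply Lemma 2.2 with blocks $u^{il}=(e_{il},d^{il})\in\mathbb R\times\mathbb R^{B_i}$, and restrict the variables to the affine space

$$t_0=\sqrt{r+1},\qquad \sum_le_{il}=1\quad(i=1,\dots,r).$$

For $j\in B_i$, let $x_j$ be the sum of

$$c_{lj}(e_{il}+d^{il}_j)-\varepsilon e_{il}$$

over the labels $l$ that assign the side $x$ to $j$. Define $y_j$ in the same way with the side $y$.

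At a solution, each group has exactly one label with $u^{il}\ne0$, and $e_{il}=1$ for this label. Hence $\sum_{i,l}\|d^{il}\|^2\le1$. One of $x_j,y_j$ is zero, and the other equals $c_{lj}(1+d_j^{il})-\varepsilon\ge-\varepsilon$. This proves the second inclusion in (1.4).

Conversely, let $(x,y)\in\mathcal C\cap[0,1]^{2m}$. For each $j$, choose a side such that the coordinate on the other side is zero. Choose $c_j\in\Lambda$ with $c_j\le x_j+y_j+\varepsilon<(1+\mu)c_j$. The numbers $d_j=(x_j+y_j+\varepsilon)/c_j-1$ lie in $[0,\mu)$, so $\sum_jd_j^2\le1$. These choices determine one label in each group and a solution that maps to $(x,y)$.

Finally, $\dim u\le r(M+1)(2|\Lambda|)^M$, which gives the stated bound. □

With $r=\min\{k-2,m\}$, this proves the upper bound in (1.5).

**Theorem 2.2** *Let $1\le r\le m$ and $M=\lceil m/r\rceil$. The set $\mathcal C$ is exactly the projection of a set defined by $m+r+2$ quadratic inequalities with at most $(r+1)(2+rM2^M)$ auxiliary variables. In particular, $m+3$ inequalities suffice.*

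*Proof:* Use the same groups, but let a label assign only the sides. Apply Lemma 2.2 with $u^{il}\in\mathbb R^{B_i}$ and with $t_0$ free. Let $x_j$, respectively $y_j$, be the sum of $u_j^{il}$ over the labels that assign the side $x$, respectively $y$, to $j$. The image is the set of all $(x,y)$ with $x_jy_j=0$ for every $j$. Adding the $m$ inequalities $x_j+y_j\ge0$ gives $\mathcal C$. □

**Remark:** Taking $r$ of order $m/\log m$ in Theorem 2.2 gives $(1+o(1))m$ constraints with polynomially many variables.

Global solutions converge for all of these schemes, provided that (1.1) has a global solution with $G,H\le1$ componentwise. Indeed, as $\varepsilon\to0$, every accumulation point in $z$ of global solutions of the relaxed problems is feasible by (1.4), and its value is at most the optimal value. We do not claim that the schemes of this section satisfy a constraint qualification.

## 3 Some Results on Sign Changes

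In this section, we show that a projection of $k$ quadratic equations cannot determine the signs of more than $2k$ variables of unrelated magnitudes. For $\sigma\in\{\pm1\}^d$, we write $\sigma s=(\sigma_1s_1,\dots,\sigma_ds_d)$, and $\mathbf 1$ denotes the vector of ones.

We use the following facts about real closed fields [8].

- Quantifier elimination and the transfer principle hold.
- A continuous semialgebraic function attains its minimum on a nonempty closed and bounded semialgebraic set.
- Semialgebraic maps do not increase dimension, and the critical values of a polynomial map of $n$-space to itself form a set of dimension less than $n$.
- An order-preserving embedding of an ordered field into a real closed field extends to every ordered algebraic extension.

Let $q=(q_1,\dots,q_k)$ consist of polynomials of degree at most two in $(s,w)$, where $s$ has $d$ components and $w$ has $n\ge1$ components. For $\delta>0$, put

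$$A(\lambda)=\delta I+\sum_{j=1}^k\lambda_j\nabla_w^2q_j .$$

We write $q_s$ and $q_w$ for the partial Jacobian matrices of $q$.

**Lemma 3.1** *Over a real closed field, let $\mathcal S$ be a finite set such that each $s\in\mathcal S$ has a solution $w^s$ of $q(s,w^s)=0$. There is a vector $a\in\mathbb Q^n$ with $\|a\|\le1$ and the following property. For each $s\in\mathcal S$, there is a point $w$ such that, with $\lambda=q(s,w)$,*

$$\|\lambda\|^2+\delta\|w-a\|^2\le\delta\|w^s-a\|^2,\tag{3.1}$$

$$\delta(w-a)+\sum_{j=1}^k\lambda_j\nabla_wq_j(s,w)=0,\tag{3.2}$$

*and the matrices $A(\lambda)$ and $A(\lambda)+q_w^Tq_w$ are nonsingular.*

*Proof:* For any $a$, the coercive function $\|q(s,w)\|^2+\delta\|w-a\|^2$ has a minimizer $w$, and this point satisfies (3.1) and (3.2). Equation (3.2) reads $\Phi_s(w)=a$, where

$$\Phi_s(w)=w+\delta^{-1}\sum_{j=1}^kq_j(s,w)\nabla_wq_j(s,w).$$

The Jacobian of $\Phi_s$ is $\delta^{-1}(A(\lambda)+q_w^Tq_w)$, and the critical values of $\Phi_s$ form a set of dimension less than $n$.

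The polynomial $w\mapsto\det A(q(s,w))$ equals $\delta^n$ at $w^s$. Hence its zero set, and the image of that set under $\Phi_s$, also have dimension less than $n$. These finitely many exceptional sets lie in the zero set of a nonzero polynomial. Choose a rational point $a$ of the unit ball outside this zero set. □

By (3.2), the point $w$ equals

$$W(\lambda,s)=A(\lambda)^{-1}\Big(\delta a-\sum_{j=1}^k\lambda_j\nabla_wq_j(s,0)\Big).\tag{3.3}$$

For fixed $\lambda$, this is an affine function of $s$.

Let $\hat K$ be the field of Hahn series $\sum_\gamma c_\gamma\tau^\gamma$ with real coefficients and real exponents, where $\tau$ is a positive infinitesimal. Let $K$ be the subfield of series with rational exponents. Both fields are real closed. We write $\operatorname{val}u$ for the least exponent of $u\neq0$, and $\Gamma_L$ for the group of values of a subfield $L$. A sum of terms with distinct values has the value and the sign of the term of least value. This gives two standard facts [11].

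(V1) If $\operatorname{val}u_1,\dots,\operatorname{val}u_p$ are linearly independent over $\mathbb Q$ modulo $\mathbb Q\Gamma_L$, then $u_1,\dots,u_p$ are algebraically independent over $L$, and $\Gamma_{L(u)}=\Gamma_L+\sum_i\mathbb Z\operatorname{val}u_i$.

(V2) Elements whose values lie in distinct cosets of $\Gamma_L$ are linearly independent over $L$.

**Theorem 3.1** *Let $d>2k$, and let $q$ have coefficients in $K$. Suppose that $s\in\hat K^d$ has nonzero components and that $1,\operatorname{val}s_1,\dots,\operatorname{val}s_d$ are linearly independent over $\mathbb Q$. If $q(s,\cdot)=0$ has a solution in $\hat K^n$, then so does $q(\sigma s,\cdot)=0$ for some $\sigma\ne\mathbf 1$.*

*Proof:* Assume the contrary. Let $w^s$ be a solution, and choose an integer $C\ge0$ with $\|w^s\|\le\tau^{-C}$. Since minima on a closed ball are attained, there is an integer $D$ such that

$$\|q(\sigma s,w')\|>\tau^D\qquad\text{whenever }\sigma\ne\mathbf 1\text{ and }\|w'\|\le\tau^{-C-1}.\tag{3.4}$$

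Apply Lemma 3.1 with $\delta=\tau^{2(C+D+2)}$. By (3.1), the resulting $w$ and $\lambda$ satisfy

$$\|w\|\le3\tau^{-C},\qquad\|\lambda\|\le2\tau^{D+2}.\tag{3.5}$$

*Step 1: the fields.* Put $E=K(s,w)$ and $L=K(\lambda)\subseteq E$. By (V1), the components of $s$ are algebraically independent over $K$. The point $w$ is a nonsingular solution of the system $\Phi_s(w)=a$, whose coefficients lie in $K(s)$. Hence $E$ is algebraic over $K(s)$. Moreover, $E=L(s)$ by (3.3).

Let $r\le k$ be the transcendence degree of $L$ over $K$. By (V1), the vector space $\mathbb Q\Gamma_L/\mathbb Q$ has dimension at most $r$. We can therefore choose a set $J$ of $d-r$ indices such that the values $\operatorname{val}s_i$, $i\in J$, are linearly independent modulo $\mathbb Q\Gamma_L$. The field $F=L(s_J)$ has transcendence degree $d$ over $K$. Thus $E$ is a finite extension of $F$, generated by the $r$ elements $s_i$, $i\notin J$.

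*Step 2: we have $[E:F]\le2^r$.* The polynomials

$$\phi_j(X)=q_j(X,W(\lambda,X))-\lambda_j,\qquad j=1,\dots,k,$$

have degree at most two, have coefficients in $L$, and vanish at $X=s$. We claim that their Jacobian at $s$ with respect to the variables $X_i$, $i\notin J$, has rank $r$.

Let $\xi\in E^d$ satisfy $\xi_J=0$ and $\nabla\phi_j(s)^T\xi=0$ for all $j$. Let $\omega$ be the derivative of $W(\lambda,\cdot)$ in the direction $\xi$. Let $B$ be the Jacobian of the left side of (3.2) with respect to $s$, with $w$ and $\lambda$ held fixed. Then

$$B\xi+A(\lambda)\omega=0,\qquad q_s\xi+q_w\omega=0 .$$

There is a derivation $\partial$ of $E$ over $K$ with $\partial s=\xi$. Applying it to (3.2) and to $\lambda=q(s,w)$ gives

$$B\xi+A(\lambda)\partial w+q_w^T\partial\lambda=0,\qquad\partial\lambda=q_s\xi+q_w\partial w .$$

Subtracting, we find

$$\partial\lambda=q_w(\partial w-\omega),\qquad (A(\lambda)+q_w^Tq_w)(\partial w-\omega)=0 .$$

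Hence $\partial w=\omega$ and $\partial\lambda=0$. Thus $\partial$ vanishes on $F$, and therefore on its algebraic extension $E$. So $\xi=0$, and the claim follows.

Consequently, $(s_i)_{i\notin J}$ is a nonsingular solution of $r$ equations of degree at most two over $F$. Its $[E:F]$ conjugates are nonsingular solutions of the same equations. Bézout's theorem gives $[E:F]\le2^r$.

*Step 3: some $\operatorname{val}s_i$ is not in $2\Gamma_E$.* Otherwise, the $2^{d-r}$ numbers

$$\tfrac12\sum_{i\in J'}\operatorname{val}s_i,\qquad J'\subseteq J,$$

belong to $\Gamma_E$. By (V1), they lie in distinct cosets of $\Gamma_F$. Then (V2) and Step 2 give $2^{d-r}\le2^r$, contrary to $d>2k\ge2r$.

*Step 4: a second ordering.* By Step 3, there is a homomorphism $\chi:\Gamma_E\to\{\pm1\}$ such that the vector $\sigma$ with $\sigma_i=\chi(\operatorname{val}s_i)$ differs from $\mathbf 1$. Since $\mathbb Q$ is divisible, $\chi=1$ on $\mathbb Q$. Following the Baer–Krull construction [11], define

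$$u\succ0\quad\Longleftrightarrow\quad\chi(\operatorname{val}u)\,u>0\qquad(0\ne u\in E).$$

The positive elements are closed under multiplication. They are also closed under addition: two of them either have different values, or have the same value and the same original sign. Thus $\succ$ is an ordering of $E$ that extends the ordering of $K$.

For a nonzero polynomial $P$ over $K$, the nonzero terms of $P(s)$ have distinct values. Hence $P(s)\succ0$ if and only if $P(\sigma s)>0$. The substitution $s\mapsto\sigma s$ is therefore an order-preserving embedding of $(K(s),\succ)$ into $\hat K$. It extends to an order-preserving embedding $\iota$ of $(E,\succ)$.

By (3.5), the elements $\tau^{-2C-1}-w_i^2$ and $\tau^{2D+3}-\lambda_j^2$ are positive and have rational values. They are thus positive for $\succ$ as well. It follows that $w'=\iota(w)$ satisfies

$$\|w'\|\le\tau^{-C-1},\qquad\|q(\sigma s,w')\|=\|\iota(\lambda)\|<\tau^D .$$

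This contradicts (3.4). □

We now return to real numbers. Fix $d$, $n$ and $k$, and let $c$ be the vector of coefficients of $q$. Put

$$\Sigma=\{(c,s):\ q(s,w)=0\text{ for some }w\}.$$

By quantifier elimination, there is a finite family $\mathcal P$ of integer polynomials

$$P(c,s)=\sum_\alpha P_\alpha(c)s^\alpha$$

whose signs determine membership in $\Sigma$ over every real closed field. For $s>0$, we say that $(c,s)$ is *$\rho$-balanced* if some $P\in\mathcal P$ has two nonzero terms, with $\alpha\ne\alpha'$, such that

$$\rho^{-1}\le\left|\frac{P_\alpha(c)s^\alpha}{P_{\alpha'}(c)s^{\alpha'}}\right|\le\rho .\tag{3.6}$$

**Theorem 3.2** *Let $d>2k$. There is a real number $\rho\ge1$, depending only on $d$, $n$ and $k$, with the following property. If $s>0$, $(c,s)\in\Sigma$, and $(c,\sigma s)\notin\Sigma$ for every $\sigma\ne\mathbf 1$, then $(c,s)$ is $\rho$-balanced.*

*Proof:* Otherwise, there is a counterexample for every $\rho\ge1$. This is a first-order statement, so it also holds in $K$. Take a counterexample $(c,s)$ over $K$ for $\rho=\tau^{-1}$. For each $P\in\mathcal P$, the values of any two nonzero terms of $P(c,s)$ differ by at least one.

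Choose real numbers $\eta_1,\dots,\eta_d$ such that $1,\eta_1,\dots,\eta_d$ are linearly independent over $\mathbb Q$ and $|\alpha^T\eta|<1/2$ for all exponents $\alpha$ that occur. Put $s_i'=s_i\tau^{\eta_i}$. The term of least value in each $P$ does not change. Hence $P(c,\sigma s')$ and $P(c,\sigma s)$ have the same sign for all $P$ and all $\sigma$. Thus $(c,s')\in\Sigma$, whereas $(c,\sigma s')\notin\Sigma$ for $\sigma\ne\mathbf 1$. This contradicts Theorem 3.1. □

Enlarging $\rho$ if necessary, we write $\rho=2^u$ with $u$ a positive integer.

## 4 Lower Bound Analysis

Let (1.3) be an $\varepsilon$-relaxation. Set $y=0$, write $s$ for $x$, and turn each inequality into an equation by adding the square of a new variable. We obtain $k$ quadratic equations $q(s,w)=0$ with at most $N+k$ auxiliary variables. By (1.4), they are solvable for every $s\in[0,1]^m$, and every solution has $s_i\ge-\varepsilon$ for all $i$.

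Let $T$ be the largest integer with $2^{-T}>2\varepsilon$. Then $T\ge\frac13\log_2(1/\varepsilon)$. We test the system on the grid

$$\mathcal S=\big\{(2^{-e_1},\dots,2^{-e_m}):\ e\in\{1,\dots,T\}^m\big\}.$$

**Theorem 4.1** *Let $k<m/2$. For every $N$, there is an $\varepsilon_0>0$ such that no $\varepsilon$-relaxation with $\varepsilon<\varepsilon_0$ has $k$ constraints and $N$ auxiliary variables.*

*Proof:* Apply Theorem 3.2 with $d=m$ and $n=N+k$, adding unused variables if necessary. The system is solvable at every $s\in\mathcal S$, and at no $\sigma s$ with $\sigma\ne\mathbf 1$. Hence $(c,s)$ is $2^u$-balanced for every $s\in\mathcal S$.

For fixed $P$, $\alpha$ and $\alpha'$, condition (3.6) confines the integer $(\alpha-\alpha')^Te$ to an interval of length $2u$. It therefore holds at no more than $(2u+1)T^{m-1}$ grid points. The number of triples $(P,\alpha,\alpha')$ depends only on $m$, $k$ and $N$. Since the grid has $T^m$ points, $T$ is bounded in terms of $m$, $k$ and $N$. □

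This proof does not show how $\varepsilon_0$ depends on $N$. To find the dependence, we first remove the auxiliary variables by Lemma 3.1, and then apply Theorem 3.2 in a dimension that is independent of $N$. We also use the bound of Warren [20], in the form of Pollack and Roy [18]: a family of $p$ polynomials of degree at most $D$ in $\kappa$ real variables takes at most $C(\kappa)(pD)^\kappa$ sign vectors in $\{-1,0,1\}^p$.

**Theorem 4.2** *There is a constant $c>0$, depending only on $m$ and $k$, such that every $\varepsilon$-relaxation with $k$ constraints and $N$ auxiliary variables satisfies*

$$N+1\ \ge\ c\,(\log1/\varepsilon)^{\frac m{k+1}-3}.$$

*Proof:* Put $\kappa=k+1$. We may assume that $m>3\kappa$. Below, $C$ denotes constants that depend only on $m$ and $k$.

*Step 1: compactness.* Choose a solution $w^s$ for each $s\in\mathcal S$, and a number $r_0$ with $\|s\|^2+\|w^s\|^2\le r_0^2$ for all of them. Add a new variable $w_0$ and the equation

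$$\|s\|^2+\|w\|^2+w_0^2=r_0^2 .$$

We keep the notation $q$, $w$ and $w^s$ for the enlarged system. It has $\kappa$ equations and $n\le N+\kappa$ auxiliary variables, and $\|w^s\|\le r_0$. The set $\{\|q\|\le1\}$ is now compact. Hence there is a $\theta\in(0,1]$ such that

$$\|q(X,w)\|\le\theta\quad\Longrightarrow\quad X_i\ge-2\varepsilon\ \text{ for all }i.\tag{4.1}$$

*Step 2: removal of the auxiliary variables.* Apply Lemma 3.1 over $\mathbb R$ with $\delta=\theta^2/(r_0+1)^2$. For each $s\in\mathcal S$, it gives a vector $\lambda^s\in\mathbb R^\kappa$, and $\|\lambda^s\|\le\theta$ by (3.1). Put

$$\psi_j(\lambda,X)=(\det A(\lambda))^2\big\{q_j(X,W(\lambda,X))-\lambda_j\big\},\qquad j=1,\dots,\kappa .$$

By Cramer's rule, these are polynomials of degree at most $2n+1$ in $\lambda$ and at most two in $X$. We have $\psi(\lambda^s,s)=0$. Since $\det A(\lambda^s)\ne0$, condition (4.1) shows that every real solution of $\psi(\lambda^s,X)=0$ has $X_i\ge-2\varepsilon>-s_i$ for all $i$.

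*Step 3: relations among the exponents.* Let $I\subseteq\{1,\dots,m\}$ have $2\kappa+1$ elements. Apply Theorem 3.2 to the $\kappa$ equations $\psi(\lambda^s,X)=0$, with $X_I$ in the role of $s$ and the other components of $X$ in the role of $w$. Its hypotheses hold by Step 2. The family $\mathcal P$ and the integer $u$ now depend only on $m$ and $k$.

The coefficients of $\psi(\lambda,\cdot)$ are polynomials in $\lambda$. We therefore obtain a list of at most $C$ triples $(\gamma,U,V)$, the same for all $s$. Here $\gamma\in\mathbb Z^m\setminus\{0\}$, $\|\gamma\|_1\le C$, and $U,V$ are polynomials in $\lambda$ of degree at most $Cn$. For every $s=(2^{-e_i})_i\in\mathcal S$ and every $I$, some triple with $\gamma$ supported in $I$ satisfies

$$U(\lambda^s)V(\lambda^s)\ne0,\qquad\Big|\log_2\big|U(\lambda^s)/V(\lambda^s)\big|-\gamma^Te\Big|\le u .\tag{4.2}$$

For fixed $s$, the vectors $\gamma$ of the triples satisfying (4.2) span a space of dimension at least $m-2\kappa$. Indeed, a space of smaller dimension meets some coordinate subspace of dimension $2\kappa+1$ only at the origin. Select for each $s$ a set of $m-2\kappa$ such triples whose vectors $\gamma$ are linearly independent.

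*Step 4: counting.* Consider the polynomials $U^2-4^iV^2$, where $(\gamma,U,V)$ runs through the list and $i$ runs through the integers with $|i|\le T\|\gamma\|_1+u$. There are at most $CT$ of them, and their degrees are at most $Cn$. Put two grid points in the same class if they have the same selected triples and these polynomials have the same signs at their vectors $\lambda^s$. By the bound on sign vectors, there are at most $C(nT)^\kappa$ classes.

Within a class, the integer part of $\log_2|U/V|$ is constant for each selected triple. By (4.2), each of the $m-2\kappa$ selected forms $\gamma^Te$ then takes at most $2u+2$ values. These independent forms, together with $2\kappa$ suitable coordinates of $e$, determine $e$. Hence a class has at most $CT^{2\kappa}$ points. We conclude that

$$T^m\le C(nT)^\kappa\,T^{2\kappa}.$$

Since $n\le\kappa(N+1)$ and $T\ge\frac13\log_2(1/\varepsilon)$, the theorem follows. □

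Combining these theorems with Theorems 2.1 and 2.2, we obtain (I) and (II).

**Corollary 4.1** *The estimate (1.5) holds for every $k\ge3$. The least $k$ for which $N(m,k,\varepsilon)$ is bounded as $\varepsilon\to0$ satisfies $m/2\le k\le m+3$.*

**Remark:** The two proofs use only the section $y=0$. They apply to every projection of $k$ quadratic constraints that contains $[0,1]^m$ and is contained in $[-\varepsilon,\infty)^m$. The restriction on the degree is essential, since the single quartic equation

$$\sum_{i=1}^m(x_iy_i)^2+\sum_{i=1}^m(x_i+y_i-w_i^2)^2=0$$

describes $\mathcal C$ with $m$ auxiliary variables.

## 5 Schemes without Auxiliary Variables

We now consider schemes of the same kind as (1.2). Let $S_\varepsilon\subseteq\mathbb R^{2m}$ be defined by $k$ constraints $q_j^\varepsilon(x,y)\le0$ or $q_j^\varepsilon(x,y)=0$ of degree at most two. The type of each constraint does not depend on $\varepsilon$. We call this family a *direct scheme* if the following conditions hold.

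(D1) The coefficients of the $q_j^\varepsilon$ are analytic functions of $\varepsilon$ near $0$.

(D2) $\mathcal C\subseteq S_\varepsilon$ for all small $\varepsilon>0$.

(D3) If $\varepsilon_\nu\downarrow0$, $z^\nu\in S_{\varepsilon_\nu}$ and $z^\nu\to\bar z$, then $\bar z\in\mathcal C$.

For $s\in\mathbb R^m$ with $s>0$ and for $v\in\mathbb R^m$, consider the problem

$$\min\ f(x,y)=\tfrac12\|x-s\|^2+v^Ty\qquad\text{s.t.}\quad(x,y)\in\mathcal C .\tag{5.1}$$

The point $(s,0)$ is a strict local minimizer. It satisfies the MPEC-LICQ, and it is nondegenerate in the sense that no pair $(x_i,y_i)$ is zero.

We say that the scheme *passes the eigenvalue test at $(s,v)$* if there are $\varepsilon_\nu\downarrow0$ and stationary points $z^\nu\to(s,0)$ of $f$ on $S_{\varepsilon_\nu}$, with Lagrange multipliers $\lambda^\nu$, such that the smallest eigenvalues of

$$\nabla^2\Big(f+\sum_{j=1}^k\lambda_j^\nu q_j^{\varepsilon_\nu}\Big)$$

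are bounded below.

**Theorem 5.1** *Let a direct scheme have $k<2m$ constraints. There is a nonempty open set $\Omega$ of positive vectors such that, for every $s\in\Omega$, the scheme fails the eigenvalue test at $(s,v)$ for all $v$ outside a finite union of proper subspaces of $\mathbb R^m$.*

*Proof:* We first attach some polynomials to each possible active set $A\subseteq\{1,\dots,k\}$.

Apply the Smith normal form, over the ring of convergent power series in $\varepsilon$, to the coefficient matrix of the $q_j^\varepsilon$, $j\in A$. It gives polynomials $h_1^\varepsilon,\dots,h_n^\varepsilon$ with analytic coefficients, where $n\le|A|$. They form a basis of the span of $\{q_j^\varepsilon:j\in A\}$ for small $\varepsilon>0$, and they remain linearly independent at $\varepsilon=0$. Let $M_A(x)$ be the $n\times m$ Jacobian of $h^0$ with respect to $y$ at $(x,0)$.

Call $A$ *regular* if $h^0(x,0)$ is identically zero and $M_A(x)$ has rank $m$ for some $x$. In that case $|A|\ge m$. After renumbering, the determinant $\Delta_A(x)$ of the first $m$ rows of $M_A(x)$ is a nonzero polynomial.

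Let $A$ be regular and let $\Delta_A(\bar x)\ne0$. By the implicit function theorem, the equations $h_1^\varepsilon=\dots=h_m^\varepsilon=0$ have a unique small solution $y=\eta(x,\varepsilon)$ for $(x,\varepsilon)$ near $(\bar x,0)$. This solution is analytic, and $\eta(x,0)=0$. Differentiating the equations repeatedly at $\varepsilon=0$ shows that the Taylor coefficients of $\eta$ in $\varepsilon$ are rational functions of $x$. They do not depend on $\bar x$, and their denominators are powers of $\Delta_A$. Hence, for each $j$, the function $q_j^\varepsilon(x,\eta(x,\varepsilon))$ either vanishes identically or has the form

$$q_j^\varepsilon(x,\eta(x,\varepsilon))=\varepsilon^{n_j}\big(r_{A,j}(x)+O(\varepsilon)\big),\tag{5.2}$$

locally uniformly in $x$, with a nonzero rational function $r_{A,j}$.

Consider the following finite family of nonzero polynomials in $x$:

- the determinants $\Delta_A$ for regular $A$;
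- the numerators of the $r_{A,j}$, written over powers of $\Delta_A$;
- the nonzero components of $h^0(x,0)$, for all $A$.

Let $\Omega$ be the set of $s>0$ at which each of these polynomials has one term whose absolute value exceeds the sum of the absolute values of its other terms. This set is open. It contains $(t^{\omega_1},\dots,t^{\omega_m})$ for rationally independent $\omega_i$ and small $t>0$. For $s\in\Omega$, none of the polynomials vanishes at any $\sigma s$. Moreover,

$$\sigma\mapsto\operatorname{sign}\big(r_{A,j}(\sigma s)/r_{A,j}(s)\big)\tag{5.3}$$

is a homomorphism from $\{\pm1\}^m$ to $\{\pm1\}$.

Fix $s\in\Omega$. Let $v$ lie outside the row space of every $M_A(s)$ of rank less than $m$, and suppose that the test is passed at $(s,v)$. Passing to a subsequence, we may assume that the active set at $z^\nu=(x^\nu,y^\nu)$, including the equations, is a fixed set $A$. Put

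$$\ell^\nu=\sum_{j\in A}\lambda_j^\nu q_j^{\varepsilon_\nu}.$$

By (D2), $\ell^\nu\le0$ on $\mathcal C$, which contains all the nonnegative coordinate half-axes. Thus the diagonal entries of $\nabla^2\ell^\nu$ are nonpositive. The eigenvalues of $\nabla^2\ell^\nu$ are bounded below and have a nonpositive sum, so they are bounded. Also $\ell^\nu(z^\nu)=0$ and $\nabla\ell^\nu(z^\nu)=-\nabla f(z^\nu)$. Therefore the coefficients of $\ell^\nu$ are bounded, and so are its coordinates in the basis $h^{\varepsilon_\nu}$.

Along a subsequence, $\ell^\nu$ converges to a combination of $h_1^0,\dots,h_n^0$ whose gradient with respect to $y$ at $(s,0)$ is $-v$. By the choice of $v$, the matrix $M_A(s)$ has rank $m$. Furthermore, $h^{\varepsilon_\nu}(z^\nu)=0$ gives $h^0(s,0)=0$. Since $s\in\Omega$, it follows that $h^0(x,0)$ is identically zero. Hence $A$ is regular, and $y^\nu=\eta(x^\nu,\varepsilon_\nu)$ for large $\nu$.

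For $j\in A$, we have $q_j^{\varepsilon_\nu}(z^\nu)=0$. This excludes (5.2), because $r_{A,j}(s)$ would be nonzero. So $q_j^\varepsilon(x,\eta(x,\varepsilon))$ vanishes identically for $j\in A$. For $j\notin A$, we have $q_j^{\varepsilon_\nu}(z^\nu)<0$, so (5.2) holds with $r_{A,j}(s)<0$.

There are at most $k-m<m$ indices $j\notin A$. The corresponding homomorphisms (5.3) therefore have an element $\sigma\ne\mathbf 1$ in their common kernel. By (5.2), the point $(\sigma s,\eta(\sigma s,\varepsilon))$ belongs to $S_\varepsilon$ for all small $\varepsilon>0$. It converges to $(\sigma s,0)\notin\mathcal C$, which contradicts (D3). □

**Corollary 5.1** *The least number of constraints in a direct scheme that passes the eigenvalue test at every $(s,v)$ with $s>0$ is exactly $2m$. It is attained by (1.2).*

*Proof:* By Theorem 5.1, it remains to check (1.2), which is a direct scheme. Since $(s,0)$ is a strict local minimizer of (5.1), conditions (D2) and (D3) give local minimizers of the relaxed problems that converge to it. They are stationary for small $\varepsilon$, because the linear independence constraint qualification holds there [16, Theorem 2.3].

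Let $\gamma_i$ and $\delta_i$ be the multipliers of the two constraints in (1.2). These constraints are never active together [16, Theorem 2.1], so $\gamma_i\delta_i=0$. Stationarity with respect to $y_i$ gives

$$v_i+\gamma_ix_i-\delta_i(x_i+\varepsilon)=0 .$$

Since $x_i\to s_i>0$, the multipliers are bounded. Hence the Hessians of the Lagrangians are bounded. □

## 6 Concluding Remarks

We have studied the least number of quadratic constraints with which $m$ complementarity conditions can be relaxed. The answer depends on the auxiliary variables. Three constraints suffice on a bounded region if their number may grow as a power of $\log(1/\varepsilon)$, and (1.5) determines this power asymptotically when $k\to\infty$ and $k/m\to0$. If their number is bounded, the least number of constraints is of order $m$. Among direct schemes that pass the eigenvalue test on the problems (5.1), the scheme of Lin and Fukushima has the fewest constraints.

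Two gaps remain. First, we have not determined the constant between $1/2$ and $1$ in Corollary 4.1. The factor two comes from Theorem 3.1, where the multipliers and the equations may each account for $k$ signs. Second, we do not know whether a direct scheme with fewer than $2m$ constraints exists at all. Theorem 5.1 shows only that such a scheme would fail the eigenvalue test.

## References

[1] C. Andradas, L. Bröcker, and J.M. Ruiz, *Constructible Sets in Real Geometry*, Springer, Berlin, 1996.

[2] G. Averkov and L. Bröcker, *Minimal polynomial descriptions of polyhedra and special semialgebraic sets*, Advances in Geometry, 12 (2012), 447–459.

[3] E. Balas, *Disjunctive programming*, Annals of Discrete Mathematics, 5 (1979), 3–51.

[4] A.I. Barvinok, *Feasibility testing for systems of real quadratic equations*, Discrete and Computational Geometry, 10 (1993), 1–13.

[5] A.I. Barvinok, *On the Betti numbers of semialgebraic sets defined by few quadratic inequalities*, Mathematische Zeitschrift, 225 (1997), 231–244.

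[6] S. Basu and T. Zell, *On projections of semi-algebraic sets defined by few quadratic inequalities*, Discrete and Computational Geometry, 39 (2008), 100–122.

[7] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Mathematics of Operations Research, 26 (2001), 193–205.

[8] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[9] A. Degtyarev, I. Itenberg, and V. Kharlamov, *On the number of components of a complete intersection of real quadrics*, in Perspectives in Analysis, Geometry, and Topology, Birkhäuser, New York, 2012, 81–107.

[10] I.I. Dikin, *Iterative solution of problems of linear and quadratic programming*, Soviet Mathematics Doklady, 8 (1967), 674–675.

[11] A.J. Engler and A. Prestel, *Valued Fields*, Springer, Berlin, 2005.

[12] D. Grigoriev and D.V. Pasechnik, *Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets*, Computational Complexity, 14 (2005), 20–52.

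[13] M. Grötschel and M. Henk, *The representation of polyhedra by polynomial inequalities*, Discrete and Computational Geometry, 29 (2003), 485–504.

[14] T. Hoheisel, C. Kanzow, and A. Schwartz, *Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints*, Mathematical Programming, 137 (2013), 257–288.

[15] C. Kanzow and A. Schwartz, *The price of inexactness: Convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited*, Mathematics of Operations Research, 40 (2015), 253–275.

[16] G.H. Lin and M. Fukushima, *A modified relaxation scheme for mathematical programs with complementarity constraints*, Annals of Operations Research, 133 (2005), 63–84. Theorem numbers refer to the preprint of January 30, 2002.

[17] Z.Q. Luo, J.S. Pang, and D. Ralph, *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press, Cambridge, 1996.

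[18] R. Pollack and M.-F. Roy, *On the number of cells defined by a set of polynomials*, Comptes Rendus de l'Académie des Sciences, Série I, 316 (1993), 573–577.

[19] S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM Journal on Optimization, 11 (2001), 918–936.

[20] H.E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Transactions of the American Mathematical Society, 133 (1968), 167–178.
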